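# A Short Proof of Stochastic Stability for Aspiration-based Perturbed Learning Automata in Weakly Acyclic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspiration-based perturbed learning automata (APLA) let the players of a repeated game learn from noisy measurements of their own utilities alone. The main theorem of Chasparis (arXiv:2511.18418) concerns positive-utility weakly acyclic games with strictly locally stable equilibria, and states that the stochastically stable states are pure Nash equilibria. Its proof relies on hitting-time asymptotics, a separation of time scales and a comparison of spanning trees. We give a short, self-contained proof that needs none of these. One supermartingale shows both that a better reply takes over with probability bounded away from zero and that a worse reply does so with exponentially small probability. The theorem follows by equating the stationary flows into and out of the set of equilibria. The proof gives an explicit exponential bound, uniform over small noise, and also covers automata without aspirations.

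**Keywords:** learning automata, noisy observations, stochastic stability, supermartingales, weakly acyclic games

## 1 Introduction

In distributed optimization, an agent often sees neither the decisions of the others nor the formula for its own utility. Reinforcement-based learning suits this setting, because it only requires a measurement of the reward just obtained. The difficulty is to show that many agents, learning independently, spend most of their time at a Nash equilibrium.

Chasparis [1] introduced APLA and stated such a guarantee for weakly acyclic games [1, Theorem 3]. The argument reduces the dynamics to a finite Markov chain, approximates the satisfactory and unsatisfactory transitions of that chain separately, and compares the resistances of spanning trees. It passes through two further theorems, seven lemmas and Sections D–I of the supplementary material. We know of no other proof.

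This paper proves the theorem from two lemmas and one proposition. Beyond them, only textbook facts on martingales and weak convergence are needed.

Section 2 recalls the dynamics, Section 3 reviews earlier work, and Section 4 describes the games. Section 5 handles the limit of rare trembles, and Section 6 bounds the effect of a single tremble. Section 7 proves the theorem. Section 8 examines a coordination game, and Section 9 concludes. Appendix A translates the result into the language of resistances.

**Notation:**

- $e_k$ is the $k$th unit vector, and $\Delta(m)$ is the probability simplex in $\mathbb R^m$.
- $\boldsymbol\delta_z$ is the point mass at $z$.
- For a kernel $P$, a measure $\mu$ and a function $f$, we write $Pf(z)=\int P(z,dy)f(y)$ and $\mu[f]=\int f\,d\mu$.
- For vectors, $|\cdot|$ is the maximum norm. With the Euclidean norm, the condition $\bar\upsilon<\delta$ below should be read as $\sqrt n\,\bar\upsilon<\delta$.

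## 2 Aspiration-based Perturbed Learning Automata (APLA)

### 2.1 Algorithm

Each agent $i\in\mathcal I=\{1,\dots,n\}$ has a finite action set $\mathcal A_i$ and a utility $u_i:\mathcal A\to(0,\infty)$, where $\mathcal A=\prod_i\mathcal A_i$. It stores a strategy $x_i\in\Delta(|\mathcal A_i|)$ and an aspiration level $\rho_i$. The latter lies in an interval $[\underline\rho,\overline\rho]$ that contains all utilities and their measurements.

**Algorithm 1 (APLA [1]).** In every round, each agent $i$ does the following.

1. *Action update.* Independently of the others, it draws $\alpha_i^+$ from $x_i$ with probability $1-\lambda$. With probability $\lambda$ it *trembles* and draws $\alpha_i^+$ uniformly.
2. *Evaluation.* It measures $\tilde u_i=u_i(\alpha^+)+\upsilon_i^+$, where $|\upsilon_i^+|\le\bar\upsilon$.
3. *Strategy update.* It sets
$$x_i^+=x_i+\epsilon\,\phi_i\,(e_{\alpha_i^+}-x_i),\qquad \phi_i=\max\big\{h,\ \tilde u_i-\zeta\max\{0,\rho_i-\tilde u_i\}\big\}.\tag{1}$$
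4. *Aspiration-level update.* It sets $\rho_i^+=\rho_i+\epsilon\nu\,(\tilde u_i-\rho_i)$.

The state is $z=(\alpha,x,\rho,\upsilon)$, and it ranges over a compact metric space $\mathcal Z$. Given the past and $\alpha^+$, the law of the noise $\upsilon^+$ may be any weakly continuous function of $(z,\alpha^+)$. This amounts to the Feller property, on which [1] also relies. It includes zero noise, i.i.d. noise, and biased or action-dependent noise.

We assume the following throughout.

**Property 1 (Admissible parameters).** We have $\zeta\ge0$ and $0<\epsilon\nu\le1$, and almost surely $0<h\le\tilde u_i\le1/\epsilon$.

Under the hypotheses of [1, Theorem 3], this holds once $\epsilon$ and $\bar\upsilon$ are small. The factor in (1) then equals the aspiration factor of [1], and
$$h\le\phi_i\le\tilde u_i .$$
The choice $\zeta=0$ gives $\phi_i=\tilde u_i$, that is, the perturbed learning automata (PLA) of [2].

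### 2.2 Motivation for the proof

When trembles are rare, play settles on one profile between any two of them. A tremble gives one agent a second action in its support and leaves the other strategies pure. What follows is a one-dimensional ruin problem between two actions. With small noise, the better action always receives the larger reinforcement, so there is no need to track the aspiration level.

## 3 Related work and contributions

### 3.1 Related work

*Aspiration learning.* The reduction to a single tremble followed by unperturbed play was used by Karandikar et al. [3] and by Chasparis, Arapostathis and Shamma [4], and was carried over to automata in [1, 2]. We keep this framework. We also take from [1, 2, 4] the infinite product that bounds the probability of repeating a profile forever.

*Learning automata.* Bounding absorption probabilities by exponential superharmonic functions is a classical method for the two-action linear model. It goes back to Norman [5]; see also [6] and [7, Chapter 5], and [8] for other constant-step bounds. Lemma 2 adapts this method to APLA and applies it one step away from each boundary.

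*Imitation with rare mutations.* For finite populations, Fudenberg and Imhof [9] describe the small-mutation limit through fixation probabilities. Proposition 1 is a continuous-state counterpart. Chains of this kind on action profiles also appear in [10, 11]. Comparing entry into a set with exit from it is a standard substitute for spanning trees, in the spirit of Ellison [12].

### 3.2 Contributions

The tools above are known. Our contribution is to show that they suffice, and that they give more than the original statement.

- **(C1)** We treat the limit $\lambda\downarrow0$ by testing invariance against absorption probabilities (Proposition 1). This replaces the resolvent and lifted kernels of [1].
- **(C2)** We bound satisfactory and unsatisfactory transitions with the same inequality (Lemma 2). This replaces all the hitting-time and two-time-scale estimates.
- **(C3)** We prove [1, Theorem 3] with an explicit error bound, and without requiring $h$, $\nu$ or the noise to vanish (Theorem 1). For action-independent noise, we also remove strict local stability (Corollary 1).

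We do not prove the further claim of [1] about which equilibrium is selected. Section 8 shows that this claim fails in general.

## 4 Weakly Acyclic Games

**Definition 1 (Better reply, Nash equilibrium).** A profile $\beta$ is a *better reply* of agent $j$ to $\alpha$ if $\beta_{-j}=\alpha_{-j}$ and $u_j(\beta)>u_j(\alpha)$. The set $\mathcal A_{\rm NE}$ of *pure Nash equilibria* consists of the profiles that admit no better reply.

**Definition 2 (Weakly acyclic game).** An *improvement path* is a sequence of profiles, each a better reply to its predecessor. A game is *weakly acyclic* if $\mathcal A_{\rm NE}$ can be reached from every profile along such a path.

**Definition 3 (Strict local stability).** The equilibria are *strictly locally stable* if every unilateral deviation from $\mathcal A_{\rm NE}$ to its complement strictly lowers the utility of the deviator.

We assume that some profile is not an equilibrium, since otherwise the inclusion to be proved is trivial.

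## 5 Stochastic Stability Background

### 5.1 Terminology and notation

Let $P_\lambda$ be the transition kernel of Algorithm 1, and let $P=P_0$. Let $Q$ be the kernel of a round in which exactly one agent, chosen uniformly, trembles. Two or more agents tremble together with probability $O(\lambda^2)$. Hence, for bounded $f$ and uniformly on $\mathcal Z$,
$$P_\lambda f=Pf+n\lambda\,(Qf-Pf)+O(\lambda^2).\tag{2}$$

The action probabilities, the noise law and the updates are continuous, so all these kernels preserve continuous functions. Since $\mathcal Z$ is compact, $P_\lambda$ has an invariant probability measure. We let $\mu_\lambda$ be any such measure.

We write $\mathbb P_z$ for the law of the *unperturbed process* $(Z_t)$, which has kernel $P$ and starts at $z$. Its natural filtration is $(\mathfrak F_t)$.

### 5.2 Pure strategy states and absorption

Write $e_\alpha=(e_{\alpha_i})_i$ and $u(\alpha)=(u_i(\alpha))_i$. The *pure strategy state* of a profile $\alpha$ is $s_\alpha=(\alpha,e_\alpha,u(\alpha),\cdot)$, with the noise coordinate fixed arbitrarily. Define
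$$\mathcal B_\delta(s_\alpha)=\{(\alpha,x,\rho,\upsilon)\in\mathcal Z:\ |x-e_\alpha|<\delta,\ |\rho-u(\alpha)|<\delta\},$$
$$R_\alpha=\{(\alpha,x,\rho,\upsilon)\in\mathcal Z:\ x=e_\alpha,\ |\rho-u(\alpha)|\le\bar\upsilon\}.$$
We use the compact sets $R_\alpha$ because noise keeps the aspiration levels moving after play has settled. For $\delta>\bar\upsilon$, the open set $\mathcal B_\delta(s_\alpha)$ contains $R_\alpha$.

Let $F_\beta$ be the event that $\beta$ is played in all but finitely many rounds, and put
$$H_\beta(z)=\mathbb P_z[F_\beta].$$
The Markov property gives $PH_\beta=H_\beta$.

Each play of $\beta$ multiplies $1-x_{i\beta_i}$ by at most $1-\epsilon h$. It also multiplies the distance from $\rho_i$ to $[u_i(\beta)-\bar\upsilon,u_i(\beta)+\bar\upsilon]$ by at most $1-\epsilon\nu$. Therefore
$$\operatorname{dist}(Z_t,R_\beta)\to0\quad\text{on }F_\beta.\tag{3}$$

**Lemma 1 (Absorption).** *The functions $H_\beta$, $\beta\in\mathcal A$, are continuous and sum to one.*

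*Proof.* By the contraction just noted, the probability of playing $\beta$ in every future round is at least
$$q_\beta(z)=\prod_{i\in\mathcal I}\prod_{k\ge0}\Big(1-(1-\epsilon h)^k(1-x_{i\beta_i})\Big).$$
Thus $q_\beta\le H_\beta$. The product converges uniformly, so $q_\beta$ is continuous. It equals $1$ on $R_\beta$. Immediately after any play of $\beta$, it is at least
$$q^*=\prod_{k\ge1}\big(1-(1-\epsilon h)^k\big)^n>0.$$
Hence $\mathbb P_z[\bigcup_\beta F_\beta\mid\mathfrak F_t]\ge q^*$ for all $t\ge1$. By Lévy's zero–one law, the left side converges almost surely to the indicator of $\bigcup_\beta F_\beta$. This gives $\sum_\beta H_\beta=1$.

Next, $P^tq_\beta\le P^tH_\beta=H_\beta$, while $q_\beta(Z_t)\to1$ on $F_\beta$ by (3). Fatou's lemma then yields
$$H_\beta=\lim_{t\to\infty}P^tq_\beta=\sup_t P^tq_\beta.\tag{4}$$
So each $H_\beta$ is lower semicontinuous. Since $H_\beta=1-\sum_{\alpha\ne\beta}H_\alpha$, it is also upper semicontinuous. $\square$

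### 5.3 Stochastic stability

In [1], stochastic stability is expressed through the measures $\mu_\lambda$ as $\lambda\downarrow0$, and through the finite chain
$$\hat P_{\alpha\beta}=\lim_{t\to\infty}QP^t\big(s_\alpha,\mathcal B_\delta(s_\beta)\big),\qquad\delta>\bar\upsilon.$$
The following notion handles both at once.

**Definition 4 (Balanced measure).** A probability measure $m$ on $\mathcal Z$ is *balanced* if it is carried by $\bigcup_\alpha R_\alpha$ and satisfies $m[QH_\beta]=m(R_\beta)$ for every $\beta$.

**Proposition 1 (Rare trembles).**

*(a) $\hat P$ is an irreducible stochastic matrix. If $\hat\pi$ is its stationary distribution, then $\sum_\alpha\hat\pi_\alpha\boldsymbol\delta_{s_\alpha}$ is balanced.*

*(b) Every weak limit point of $\mu_\lambda$ as $\lambda\downarrow0$ is balanced.*

*(c) For fixed $\epsilon,h,\nu,\zeta$, the vector $\hat\pi$ tends to its noiseless value as $\bar\upsilon\downarrow0$.*

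*Proof.* (a) By Lemma 1 and (3), the indicator of $\{Z_t\in\mathcal B_\delta(s_\beta)\}$ converges almost surely to that of $F_\beta$. Thus $\hat P_{\alpha\beta}=QH_\beta(s_\alpha)$, and the rows sum to one. If $\beta$ differs from $\alpha$ only in the action of agent $j$, then $\hat P_{\alpha\beta}\ge q^*/(n|\mathcal A_j|)$. This gives irreducibility. The balance condition is the equation $\hat\pi\hat P=\hat\pi$.

(b) Let $\mu_\lambda\Rightarrow m$ along a sequence $\lambda\downarrow0$. By (2), $m[Pf]=m[f]$ for all continuous $f$. Take $f=\operatorname{dist}(\cdot,\bigcup_\alpha R_\alpha)$. Then $m[f]=m[P^tf]\to0$ by Lemma 1 and (3), so $m$ is carried by $\bigcup_\alpha R_\alpha$.

Now apply (2) to $H_\beta=PH_\beta$:
$$0=\mu_\lambda[P_\lambda H_\beta-H_\beta]=n\lambda\,\mu_\lambda[QH_\beta-H_\beta]+O(\lambda^2).$$
Divide by $n\lambda$ and pass to the limit, using the continuity of $H_\beta$. This gives $m[QH_\beta]=m[H_\beta]$. The right side is $m(R_\beta)$, because $H_\beta$ equals $1$ on $R_\beta$ and $0$ on every other $R_\alpha$.

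(c) Let $\hat P^0$ be the noiseless matrix. For every $t$, we have $\hat P_{\alpha\beta}\ge QP^tq_\beta(s_\alpha)$. The right side involves finitely many updates, each continuous in the noise, so it tends to its noiseless value as $\bar\upsilon\downarrow0$. Letting $t\to\infty$ afterwards and using (4), we get $\liminf\hat P_{\alpha\beta}\ge\hat P^0_{\alpha\beta}$. Both matrices are stochastic, so $\hat P\to\hat P^0$. The claim follows because $\hat P^0$ has a unique stationary distribution. $\square$

In Theorem 1, part (c) serves only to show that the inner limit in (8) exists.

## 6 One-Step Transition Probabilities

Suppose that the state lies in $R_\alpha$, that one agent trembles so that $\alpha'$ is played, and that nobody trembles afterwards. We call this a *tremble from $\alpha$ to $\alpha'$*. By (1), the other agents keep their pure strategies, and only $\alpha$ and $\alpha'$ are ever played. By Lemma 1, either $F_\alpha$ or $F_{\alpha'}$ occurs. We say that the tremble *succeeds* if $F_{\alpha'}$ occurs.

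**Lemma 2 (Satisfactory and unsatisfactory transitions).** *Let $\beta$ be a better reply of agent $j$ to $\alpha$. Let $g,U>0$ satisfy*
$$u_j(\alpha)+g\le u_j(\beta)\le U,\qquad 4(1+\zeta)\bar\upsilon\le g,$$
*and put $\theta=g/(2U^2)$. Then:*

*(a) a tremble from $\alpha$ to $\beta$ succeeds with probability at least $1-e^{-\theta g/2}$;*

*(b) a tremble from $\beta$ to $\alpha$ succeeds with probability at most $2e^{-\theta/\epsilon}$.*

*Proof.* We treat both cases together. The level $\rho_j$ is always a convex combination of its initial value and later measurements. All of these are at most $u_j(\beta)+\bar\upsilon$. So in every round, including that of the tremble, (1) gives
$$\phi_j\ge a:=u_j(\beta)-(1+2\zeta)\bar\upsilon\quad\text{if $\beta$ is played},$$
$$\phi_j\le b:=u_j(\alpha)+\bar\upsilon\quad\text{if $\alpha$ is played}.$$
The hypotheses imply $0<b<a\le U$, $\ a-b\ge g/2=\theta U^2$, and $\theta U\le1/2$.

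Let $y_t$ be the value of $x_{j\beta_j}$ at time $t$, where $t=0$ is the time just after the tremble. Put $M_t=e^{-\theta y_t/\epsilon}$. Given $y_t=y$, with probability $y$ the value rises by at least $\epsilon a(1-y)$, and otherwise it falls by at most $\epsilon by$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
$$\begin{aligned}
\mathbb E[M_{t+1}/M_t\mid\mathfrak F_t]
&\le y\,e^{-\theta a(1-y)}+(1-y)\,e^{\theta by}\\
&\le1-\theta y(1-y)\Big(a-b-\theta\big(a^2(1-y)+b^2y\big)\Big)\le1 .
\end{aligned}$$
Thus $M_t$ is a positive supermartingale. On $F_\alpha$ we have $M_t\to1$, so Fatou's lemma gives
$$\mathbb P[F_\alpha]\le\mathbb E\big[e^{-\theta y_0/\epsilon}\big].\tag{5}$$

In case (a), $y_0\ge\epsilon a\ge\epsilon g/2$, so (5) bounds the probability of failure by $e^{-\theta g/2}$. In case (b), $y_0\ge1-\epsilon U$, so (5) bounds the probability of success by $e^{1/2}e^{-\theta/\epsilon}$. $\square$

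*Remark.* In [1, Lemma 6], the probability in (a) is approximated by a quantity that is exponentially small in $1/\epsilon$. That quantity accounts for an uninterrupted run of $\beta$, and part (a) shows that it is only a lower bound. Counting the interrupted runs too is what frees us from the limit $h\downarrow0$.

## 7 Stochastic Stability in Weakly Acyclic Games

Fix a weakly acyclic game. Let $U$ be its largest utility, and let $g$ be the smallest gain that an agent obtains from a better reply. Let $K<|\mathcal A|$ be such that every profile reaches $\mathcal A_{\rm NE}$ in at most $K$ better replies. Define
$$\theta=\frac g{2U^2},\qquad p=\frac{1-e^{-\theta g/2}}{n\max_i|\mathcal A_i|},\qquad C=\frac{2|\mathcal A|}{p^{K}}.$$
These constants depend on the game alone.

Let $\mathcal S_{\rm NE}=\{s_\alpha:\alpha\in\mathcal A_{\rm NE}\}$. The set $\mathcal S^*$ of *stochastically stable states* consists of those $s_\alpha$ whose weight $\hat\pi_\alpha$ does not vanish as $\delta,\epsilon,h\downarrow0$.

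**Theorem 1 (Stochastically stable states in weakly acyclic games).** *Consider a positive-utility weakly acyclic game whose equilibria are strictly locally stable. If $\bar\upsilon<\delta$ and $4(1+\zeta)\bar\upsilon\le g$, then*
$$\sum_{\alpha\notin\mathcal A_{\rm NE}}\hat\pi_\alpha\le Ce^{-\theta/\epsilon},\tag{6}$$
$$\limsup_{\lambda\downarrow0}\ \mu_\lambda\Big(\mathcal Z\setminus\bigcup_{s\in\mathcal S_{\rm NE}}\mathcal B_\delta(s)\Big)\le Ce^{-\theta/\epsilon}.\tag{7}$$
*In particular, for any noise size $\bar\upsilon(\delta)<\delta$, and uniformly in $0<h<\min_{i,\alpha}u_i(\alpha)$,*
$$\lim_{\epsilon\downarrow0}\lim_{\delta\downarrow0}\sum_{\alpha\in\mathcal A_{\rm NE}}\hat\pi_\alpha=1.\tag{8}$$
*Hence $\mathcal S^*\subseteq\mathcal S_{\rm NE}$.*

*Proof.* Let $m$ be any balanced measure. Define weights and flows by
$$\pi_\alpha=m(R_\alpha),\qquad f_{\alpha\beta}=\int_{R_\alpha}QH_\beta\,dm .$$
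Lemma 1 gives $\sum_\beta f_{\alpha\beta}=\pi_\alpha$, and balance gives $\sum_\alpha f_{\alpha\beta}=\pi_\beta$. So the flow into any set of profiles equals the flow out of it.

The only way out of $\mathcal A_{\rm NE}$ is a successful tremble to a profile outside it. By strict local stability, Lemma 2(b) applies to every such tremble. Therefore
$$\sum_{\alpha\notin\mathcal A_{\rm NE},\ \beta\in\mathcal A_{\rm NE}}f_{\alpha\beta}
=\sum_{\alpha\notin\mathcal A_{\rm NE},\ \beta\in\mathcal A_{\rm NE}}f_{\beta\alpha}\le2e^{-\theta/\epsilon}.\tag{9}$$

Under $Q$, a given deviation of agent $j$ has probability $1/(n|\mathcal A_j|)$. So if $\beta$ is a better reply to $\alpha$, Lemma 2(a) gives
$$\pi_\beta\ge f_{\alpha\beta}\ge p\,\pi_\alpha.\tag{10}$$

Fix $\alpha\notin\mathcal A_{\rm NE}$ and a shortest improvement path $\alpha=\alpha^0,\dots,\alpha^k$ to $\mathcal A_{\rm NE}$. Its last step enters $\mathcal A_{\rm NE}$ from outside. Applying (10) along the path and then (9), we get
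$$p^K\pi_\alpha\le f_{\alpha^{k-1}\alpha^k}\le2e^{-\theta/\epsilon}.$$
Summing over $\alpha$ gives $\sum_{\alpha\notin\mathcal A_{\rm NE}}m(R_\alpha)\le Ce^{-\theta/\epsilon}$.

With Proposition 1(a), this is (6). For (7), choose a sequence $\lambda\downarrow0$ that attains the upper limit and along which $\mu_\lambda$ converges weakly. The limit $m$ is balanced by Proposition 1(b). The set in (7) is closed and has $m$-measure $\sum_{\alpha\notin\mathcal A_{\rm NE}}m(R_\alpha)$, so the Portmanteau theorem gives (7).

Finally, the condition $4(1+\zeta)\bar\upsilon(\delta)\le g$ holds for all small $\delta$. Thus (8) follows from (6) and Proposition 1(c). $\square$

Equation (8) and the inclusion $\mathcal S^*\subseteq\mathcal S_{\rm NE}$ are the conclusion of [1, Theorem 3]. Because (6) is uniform, the limits in $\delta$, $\epsilon$ and $h$ may be taken in any order. Because $\zeta=0$ is allowed, the conclusion also holds for PLA.

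Strict local stability was used only in (9), and it can often be dropped.

**Corollary 1 (Games with ties).** *Suppose that the law of the noise does not depend on the profile $\alpha^+$ being played, as with i.i.d. or zero noise. Then Theorem 1 holds in every positive-utility weakly acyclic game, with $CU\epsilon$ in place of $Ce^{-\theta/\epsilon}$.*

*Proof.* Let agent $j$ tremble from $\beta\in\mathcal A_{\rm NE}$ to $\alpha\ne\beta$, so that $u_j(\alpha)\le u_j(\beta)$. Put $w_t=x_{j\alpha_j}(t)$. Its conditional mean increment is
$$\epsilon\,w_t(1-w_t)\,(\bar\phi_\alpha-\bar\phi_\beta),$$
where $\bar\phi_\alpha$ and $\bar\phi_\beta$ are the means of $\phi_j$ at the current state when $\alpha$ and $\beta$ are played. Since $\phi_j$ is nondecreasing in $\tilde u_j$, we have $\bar\phi_\alpha\le\bar\phi_\beta$. So $w_t$ is a nonnegative supermartingale, and it tends to $1$ on $F_\alpha$. The tremble therefore succeeds with probability at most $\mathbb E[w_0]\le\epsilon(U+\bar\upsilon)\le2U\epsilon$. Use this bound in (9). $\square$

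## 8 A Coordination Game

Theorem 1 does not say which equilibria are selected. In [1], that question is addressed by the aspiration action-functional of Theorem 4. Proposition 3 there deduces that the payoff-dominant equilibrium of a symmetric $2\times2$ coordination game is always selected. The following example shows why we do not claim this refinement.

| | $A$ | $B$ |
|---|---|---|
| $A$ | $20,\,20$ | $1,\,19$ |
| $B$ | $19,\,1$ | $2,\,2$ |

**Proposition 2.** *In this game, with $\zeta=1$ and any $0<h<1$, we have $\lim_{\epsilon\downarrow0}\lim_{\delta\downarrow0}\hat\pi_{(B,B)}=1$.*

*Proof.* By Proposition 1(c), we may take $\bar\upsilon=0$. Lemma 2(b), with $g=1$ and $U=2$, bounds the flow out of $(B,B)$ by $2e^{-1/(8\epsilon)}$. The same bound therefore holds for the flow into $(B,B)$.

From $(A,A)$, the row player trembles to $B$ with probability $1/4$ under $Q$. Its aspiration level never exceeds $20$, so each play of $B$ has $\phi\ge18$. The probability that it repeats $B$ forever is thus at least
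$$\prod_{k\ge1}\big(1-e^{-18\epsilon k}\big)\ge\exp\Big(\frac1{18\epsilon}\int_0^\infty\log(1-e^{-s})\,ds\Big)\ge e^{-1/(10\epsilon)},$$
since the integral equals $-\sum_{\ell\ge1}\ell^{-2}>-1.8$. This is the uninterrupted-run estimate of [1].

Hence $\hat\pi_{(B,A)}\ge\frac14e^{-1/(10\epsilon)}\hat\pi_{(A,A)}$. As $(B,B)$ is a better reply to $(B,A)$, inequality (10) gives
$$\frac p4\,e^{-1/(10\epsilon)}\,\hat\pi_{(A,A)}\le2e^{-1/(8\epsilon)}.$$
So $\hat\pi_{(A,A)}\to0$. The two remaining profiles have vanishing weight by (6). $\square$

Thus [1, Proposition 3], and the reading of [1, Theorem 4] from which it is derived, need a further hypothesis. The example does not conflict with the simulations of [1], which use a different game and $\zeta=30$.

## 9 Conclusions

The concentration of APLA on Nash equilibria rests on two features of the update. Reinforcement is bounded below, so play settles between trembles. The better of two competing actions is reinforced more, so improvements succeed with probability bounded away from zero, while deteriorations are exponentially rare. Slowly varying aspirations and a vanishing floor $h$ are not needed. Identifying the selected equilibrium in general would require sharper estimates than Lemma 2, and we leave this open.

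## Appendix A. Resistance Form of the Theorem

In [1], the set $\mathcal S_r\subseteq\mathcal S_{\rm NE}$ that carries the limiting mass is also described as a set of states of lowest resistance. We recover that description here. Nothing above depends on it.

For a unilateral deviation from $\alpha$ to $\beta$, let $e^{-r_{\alpha\beta}}$ be the probability of ever reaching $\mathcal B_\delta(s_\beta)$ after the corresponding tremble from $s_\alpha$. An *$\alpha$-tree* is a spanning tree of such deviations, directed towards $\alpha$. Let $r^*_\alpha$ be the least total resistance of an $\alpha$-tree. For given parameters, put
$$\mathcal S_r=\Big\{s_\beta:\ r^*_\beta<\min_{\alpha\notin\mathcal A_{\rm NE}}r^*_\alpha\Big\}.$$
By construction, $\mathcal S_r\subseteq\mathcal S_{\rm NE}$, and every state in $\mathcal S_r$ has smaller $r^*$ than every state outside it.

**Proposition 3.** *In the setting of (8), $\ \lim_{\epsilon\downarrow0}\liminf_{\delta\downarrow0}\hat\pi(\mathcal S_r)=1$.*

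*Proof.* By Lemma 2(a), a better reply has resistance at most $\log(1/p)$. In the setting of Lemma 2(b), reaching $\mathcal B_\delta(s_\alpha)$ forces $M_t\ge e^{-\theta\delta/\epsilon}$. By the maximal inequality for positive supermartingales, an arrow leaving $\mathcal A_{\rm NE}$ therefore has resistance at least $\theta(1-\delta)/\epsilon-\log2$.

We use the usual tree surgery (cf. [13]). Take $\alpha\notin\mathcal A_{\rm NE}$, an optimal $\alpha$-tree, and a shortest improvement path $\alpha=\alpha^0,\dots,\alpha^k$ to $\mathcal A_{\rm NE}$. Follow the tree from $\alpha^k$, and delete the first arrow $\beta\to\beta'$ that leaves $\mathcal A_{\rm NE}$. For each $\ell<k$, make $\alpha^\ell\to\alpha^{\ell+1}$ the outgoing arrow of $\alpha^\ell$.

Every profile still leads to $\beta$ or to the improvement path, and the route from $\alpha^k$ to $\beta$ is unchanged. So the result is a $\beta$-tree, and
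$$r^*_\alpha-\min_\gamma r^*_\gamma\ge\theta(1-\delta)/\epsilon-\log(2p^{-K}).\tag{11}$$
By the definition of $\mathcal S_r$, inequality (11) extends to every $s_\alpha\notin\mathcal S_r$.

For fixed $\epsilon,h$ and small $\delta$, we have $H_\beta\ge q_\beta\ge1/2$ on $\mathcal B_\delta(s_\beta)$ for all $\beta$. For a deviation of agent $j$, the strong Markov property then gives
$$\frac{e^{-r_{\alpha\beta}}}{2n|\mathcal A_j|}\le\hat P_{\alpha\beta}\le e^{-r_{\alpha\beta}}.$$
All other off-diagonal entries of $\hat P$ vanish.

The Markov chain tree theorem [14, Chapter 6, Lemma 3.1] states that, for an irreducible finite chain, the stationary weight of $\alpha$ is proportional to the sum over $\alpha$-trees of the products of their transition probabilities. Hence
$$\hat\pi_\alpha\le C'\exp\big(\min_\gamma r^*_\gamma-r^*_\alpha\big),$$
with $C'$ depending only on the game. Together with (11), this proves the claim. $\square$
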